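# Comparing Residuals, Shortening the Argument: A Simple Proof of Oracle Equivalence for Regression on Learned Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratkovic (2020, Proposition 1) states that regressing an outcome on a treatment and learned controls is semiparametrically efficient, meaning that it agrees to first order with the infeasible regression on the true controls. The original argument uses reproducing kernels, the bootstrap, convergence of projection matrices, and a nine-term expansion. We replace these with Pythagoras' theorem and one second-moment lemma. As in the original, we assume boundedly many controls, nuisance errors of order $o_p(n^{-1/4})$, positivity, uncorrelated errors with fourth moments, and an asymptotically normal infeasible estimate. The controls may be drawn from the original's fixed dictionary, including its interference terms, or learned independently of the errors in the inference sample. Interference and treatment-variance controls must also satisfy a rank condition, and the latter a moment condition. The original does not fully spell these out, and two examples show that neither can be dropped.

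**Key Words:** partially linear model, learned controls, sample splitting, interference, semiparametric efficiency

## 1 Introduction

A researcher who learns her control variables from the data would like to read the resulting regression as though she had known them all along. Ratkovic (2020) develops such a procedure for a model with nonlinear confounding, heterogeneous effects, and interference. Its main theoretical result, Proposition 1, says that learning the controls costs nothing to first order.[^1]

This note makes two contributions. The first is a short proof. The original sets out to show that the learned control space converges to the true one, and this step is unnecessary. A regression slope is determined by three residual sums of squares. Up to $o_p(\sqrt n)$, these are the same for all sets of controls that fit the signal and do not fit the noise.

The second concerns interference. When outcomes depend on other units' treatments, the training splits carry information about the inference split. The independence used in the original proof can then fail. For the dictionary of basis and interference terms that Ratkovic specifies, our proof does not need that independence.

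The original hypotheses are stated informally, so we give precise versions and mark what we add. We review the model and earlier arguments, state the result, and illustrate its limits. The Appendix contains the complete proof, which uses nothing beyond least squares algebra, Taylor's theorem, and elementary inequalities.

[^1]: Numbering refers to the 2020 manuscript, which we call the source. The published version (Ratkovic, 2023) has a revised derivation in its supplement, which we have not compared line by line.

## 2 Preliminaries

### 2.1 The Model

We observe outcomes $y_i$, treatments $t_i$, and covariates $x_i$ for $n$ units. Writing $X_{-i}$ and $t_{-i}$ for the other units' covariates and treatments, the source's model is

$$
\begin{aligned}
y_i&=\theta t_i+f(x_i)+\tau(x_i,X_{-i})\,t_i+\phi_y(x_i,X_{-i},t_{-i};h_y)+\epsilon_i,\\
t_i&=g_1(x_i)+g_2(x_i,X_{-i})\,\tilde v_i+\phi_t(x_i,X_{-i};h_t)+v_i .
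\end{aligned}
$$

The sample is divided into thirds, independently of the data, and we treat the division as fixed. Split $\mathcal S_0$ is used to learn the bandwidths and the treatment variance. Split $\mathcal S_1$ is used to fit the treatment and outcome means by sparse regression. The selected terms, together with some principal components, form the learned controls. The final regression is run on $\mathcal S_2$.

We label the units of $\mathcal S_2$ as $1,\dots,m$, with $m\sim n/3$. Unless noted, vectors lie in $\mathbb R^m$ and $\|\cdot\|$ is the Euclidean norm. The matrices $U$ and $\hat U$ hold the true and learned controls. The law of the data may change with $n$, provided $\theta$ stays bounded, so the results hold uniformly over any family of laws on which the assumptions hold uniformly.

### 2.2 The Regression and Its Efficiency

Let $P$ project onto the span of a set of controls, and put $M=I-P$. Partialing out gives the coefficient on $t$ as $t^\top My/t^\top Mt$. By polarization this equals $N/D$, where

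$$
D=\|Mt\|^2,\qquad 2N=\|M(t+y)\|^2-\|Mt\|^2-\|My\|^2. \tag{1}
$$

The controls $U$ give the infeasible, or oracle, estimate $\tilde\theta=\tilde N/\tilde D$. The controls $\hat U$ give the feasible estimate $\hat\theta=\hat N/\hat D$.

Following the source (Section 3.2 and equation 60), we call $\hat\theta$ *semiparametrically efficient* if $\sqrt n(\hat\theta-\tilde\theta)\to0$ in probability. In the i.i.d. partially linear model with homoskedastic outcome errors, the oracle variance is the information bound of Chamberlain (1992). Under heteroskedasticity, unweighted least squares need not attain that bound, as the source's footnote 6 recognizes.

## 3 Existing Work

### 3.1 The Original Argument

The source proceeds in two stages. Its Lemmas 1 and 2 represent the control space through a reproducing kernel, estimate the kernel by the bootstrap, and argue that the projection matrices converge at rate $n^{-1/4}$. Its Appendix B.3 then expands the numerator into nine terms, dismissing six by independence across splits and two by the rate. We use neither stage.

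### 3.2 Series Regression and Double Machine Learning

The closest arguments are those of Donald and Newey (1994) for series controls and Belloni, Chernozhukov and Hansen (2014) for selected controls. We take two ideas from this literature: the controls need only approximate the two conditional means, and the noise absorbed by a fixed projection is bounded through its trace. Chernozhukov et al. (2018) use sample splitting to allow general learners. Recently, Aradillas Fernández et al. (2026) treat learned representations, and Gu (2026) obtains sharper rates with a different estimator. Both assume i.i.d. data. Balkus, Laith and Hejazi (2026) study cross-fitting with correlated units.

The usual proofs expand the numerator into products of treatment and outcome errors, then treat the denominator separately. Here one identity serves the numerator and denominator of both regressions, and one lemma supplies both noise bounds. In exchange, we use the $n^{-1/4}$ rate for each mean, as the source does, where those proofs let one rate compensate for the other.

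Our other ingredients also have precedents. The first-order insensitivity of a minimized loss to its minimizer is central to Williamson et al. (2023). Gnanadesikan and Kettenring (1972) estimate covariances by polarization. Controlling a data-dependent function through its smoothness is the approach of Andrews (1994), and we implement it with piecewise polynomials in the manner of Birman and Solomjak (1967).

## 4 The Proposed Argument

### 4.1 An Overview

Write any of $t$, $y$, $t+y$ as $u+r+\xi$, where $u$ is in the span of the controls, $r$ is the approximation error, and $\xi$ is noise. The residual sum of squares is

$$
\|\xi+r\|^2-\|P(\xi+r)\|^2 .
$$

We show that this is $\|\xi\|^2+o_p(\sqrt n)$. The leading term does not involve the controls, so by (1) the two slopes agree.

### 4.2 Modeling the Controls

Let $\mathcal F$ be a $\sigma$-field containing the covariates. It records what is held fixed, and Section 4.4 gives the two relevant choices. Controls are linear combinations of three kinds of terms.

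1. *Covariate terms* are the members of an $\mathcal F$-measurable subspace $V\subseteq\mathbb R^m$ of bounded dimension.

2. *Interference terms* have the form given in the source's Section 4.2,
$$
\psi_i=\frac{\sum_{j\ne i}e^{-(z_i-z_j)^2/h}\,s_j}{\sum_{j}e^{-(z_i-z_j)^2/h}},
$$
with sums over the full sample. The proximity variable $z\in[0,1]^n$ is $\mathcal F$-measurable. The bandwidth $h>0$ and the interferent $s\in\mathbb R^n$ may depend on all the data, provided $1/h=O_p(1)$ and $\|s\|^2=O_p(n)$.

3. *Variance terms* have the form $q/\sqrt n$, the leading case being $q_i=\tilde v_i\,b(x_i)$ for a basis function $b$. We require $\mathsf E q_i^4$ to be bounded and, for both regression errors $\xi\in\{v,e\}$ of Assumption 1 below,
$$
\mathsf E(q_i\xi_i\,q_j\xi_j)=0\qquad(i\ne j). \tag{2}
$$

Collect a bounded number of interference and variance terms as the columns of a matrix $\Psi$. The *load* of a vector measures how heavily it draws on them:

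$$
\ell(d)=\min\{\|\beta\|:\ d-\Psi\beta\in V\},
$$

with $\ell(d)=\infty$ if there is no such $\beta$. The load is homogeneous, subadditive, and zero on $V$.

### 4.3 Assumptions

**Assumption 1 (Representation).** *On $\mathcal S_2$,*
$$
t=U\alpha+v,\qquad y=\theta t+U\gamma+e,
$$
*and $\sqrt m(\tilde\theta-\theta)$ converges in law to $\mathcal N(0,\Sigma)$.*

Write $\mu_t=U\alpha$ and $\mu_y=\theta\mu_t+U\gamma$ for the two means.

**Assumption 2 (Errors).** *For $\xi\in\{v,e\}$:*

1. *$\mathsf E(\xi_i\xi_j\mid\mathcal F)=0$ for $i\neq j$.*
2. *The variables $\xi_i^4$ are uniformly integrable over $i$ and $n$.*

*In addition, positivity holds: $n/\|v\|^2=O_p(1)$.*

**Assumption 3 (Approximation).** *The span of $\hat U$ contains vectors $\hat\mu_t,\hat\mu_y$ whose errors $r_t=\mu_t-\hat\mu_t$ and $r_y=\mu_y-\hat\mu_y$ each satisfy $\|r\|=o_p(n^{1/4})$ and $\ell(r)=O_p(n^{1/4})$.*

**Assumption 4 (Rank).** *The supremum of $\ell(u)$ over unit vectors $u$ in the span of $U$, or in the span of $\hat U$, is $O_p(1)$.*

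**Proposition 1.** *Under Assumptions 1–4, with terms as in Section 4.2, $\hat\theta$ is well defined with probability tending to one and*
$$
\sqrt n(\hat\theta-\tilde\theta)\xrightarrow{p}0 .
$$
*In particular, $\sqrt m(\hat\theta-\theta)$ converges in law to $\mathcal N(0,\Sigma)$.*

**Corollary 1.** *Under the same assumptions, the robust (HC0) standard errors of $\hat\theta$ and $\tilde\theta$ differ by $o_p(n^{-1/2})$.*

Both are proved in Appendix A. If the assumptions hold for each of a fixed number of cross-fits, the equivalence passes to the averaged estimates.

### 4.4 Scope Conditions and Relation to the Original Assumptions

**Representation and errors.** Assumption 1 is the source's Assumption 3. We also display the treatment equation, since the source's $U$ contains control sets for both means (its Appendix B.1). If $g_2\tilde v$ is not among the controls, it is counted in $v$. Likewise, $e$ may include the heterogeneity residual $\tau_iv_i$.

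Assumption 2 corresponds to parts 3–5 of the source's Assumption 2, with positivity in the form used at its equation 40. For errors with a fixed common law, uniform integrability is just a finite fourth moment. Conditional variances need not be bounded.

**The choice of $\mathcal F$.** The source describes two settings, and the proposition covers both.

- *A fixed dictionary* (its Assumption 2.2(a), with a fixed number of covariates). Take $\mathcal F=\sigma(X)$. Let $\Psi$ list the variance terms and all interference terms, at both true and estimated bandwidths. Let $V$ span the covariate bases and their pairwise products. The products allow $\tilde v$ to be estimated with an error in the span of the bases. No independence between splits is needed, so interference across splits and full-sample screening are allowed.

- *General learned functions* (its Appendix B). Add to $\mathcal F$ the functions learned on $\mathcal S_0\cup\mathcal S_1$. Assumption 2.1 then follows from uncorrelated errors and the independence across splits that the source invokes in Appendix B.3. If $U$ and $\hat U$ are $\mathcal F$-measurable, take $V$ to be their joint span, whose dimension is bounded as the source requires. Then $\Psi$ is empty and every condition on loads holds automatically. Otherwise, the remaining interference and variance terms go in $\Psi$.

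**Approximation.** The source's Assumption 4, as used in its Appendix B.2, gives an $o_p(n^{-1/4})$ rate for the fitted functions and their coefficients. Over $m$ units this gives $\|r\|=o_p(n^{1/4})$. The fitted means lie in the span of $\hat U$ by construction, because $\hat U$ contains the selected terms.

For the load bound, it suffices that the interference coefficients be $O_p(1)$ and that the coefficients on each $q$ have error $O_p(n^{-1/4})$. Both follow from the same rate. Consistent estimates of fixed positive bandwidths satisfy $1/h=O_p(1)$. We assume no convergence of the principal components or of the projection matrix.

**What we add.** The source has no explicit rank condition, although its appeal to continuity of the projection presupposes one. Assumption 4 holds under the customary conditions: the controls have $O_p(1)$ coefficients on each $\psi$ and $q$, and the nonzero eigenvalues of $U^\top U/n$ and $\hat U^\top\hat U/n$ stay away from zero. Indeed, a unit vector then has coefficients $O_p(n^{-1/2})$ on columns of load $O_p(\sqrt n)$. Without variance terms, the same reasoning allows the division by $n$ to be omitted.

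We also state (2) explicitly. It is of the same type as the conditions on products of errors in the source's Assumption 2.4, and it matters only if variance terms are used.

## 5 Two Illustrative Examples

The following examples show that accurate nuisance estimates cannot replace these two conditions. They concern what follows from rate assumptions, not the behavior of the source's software. In both, $x_i,t_i,\epsilon_i$ are independent fair signs, $v=t$, and $e=\epsilon$.

### 5.1 Without the Rank Condition

Let $y=\theta t+\epsilon$ and $U=\mathbf 1$. A constant proximity variable with interferent $t$ gives $\psi_i=\bar t-t_i/n$, where $\bar t$ is the full-sample mean. Take $\hat U=(\mathbf 1,\psi)$. Assumptions 1–3 hold with no approximation error. But $t=n(\bar t\,\mathbf 1-\psi)$ lies in the span of the controls, so $\hat\theta$ is undefined. This is a relative of the reflection problem of Manski (1993).

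### 5.2 Without the Moment Condition

Let $y_i=\theta t_i+x_it_i+\epsilon_i$ and $U_i=x_it_i$. Take $\hat U_i=(x_i+\delta)t_i$ with $\delta=n^{-1/3}$, so that $\hat U$ is uniformly within $o(n^{-1/4})$ of $U$. The two regressions have the same fitted values, and matching coefficients gives
$$
\hat\theta=\tilde\theta-\delta\tilde\gamma,
$$
where $\tilde\gamma\xrightarrow{p}1$ is the oracle coefficient on $U$. Hence $\sqrt n|\hat\theta-\tilde\theta|$ diverges. Condition (2) fails for $q=\hat U$, since $\mathsf E(q_iv_iq_jv_j)=\delta^2$.

## 6 Conclusion

Learned controls need not recover the true control space. Under Assumptions 1–4, they approximate the two means and absorb little noise, and this fixes the three residual sums of squares that determine the slope. The argument covers the source's kernel interference, including interference across splits when the dictionary is fixed. It does not address treatment spillovers whose bandwidths shrink with the sample size.

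## A Proofs

We first bound how closely the noise can align with any combination of the terms in Section 4.2. We then compare residual sums of squares.

### A.1 Statement of the Noise Bound

**Lemma 1.** *Let Assumption 2 hold and let $\xi\in\{v,e\}$. If a random vector $d$ satisfies $\|d\|+\ell(d)=O_p(1)$, then $\xi^\top d=o_p(n^{1/4})$, however $d$ depends on the data.*

### A.2 Proof of Lemma 1

*Covariate terms.* Put $\sigma_i^2=\mathsf E(\xi_i^2\mid\mathcal F)$ and $\sigma_*=\max_i\sigma_i$. Jensen's inequality and uniform integrability give
$$
\mathsf E\sigma_*^4\le\sqrt n+\sum_i\mathsf E\big(\xi_i^4\,\mathbf 1\{\xi_i^4>\sqrt n\}\big)=o(n). \tag{3}
$$
For any $\mathcal F$-measurable orthogonal projection $Q$, Assumption 2.1 gives
$$
\mathsf E(\|Q\xi\|^2\mid\mathcal F)=\sum_iQ_{ii}\sigma_i^2\le\sigma_*^2\operatorname{rank}Q. \tag{4}
$$
Let $Q$ project onto $V$. For $d\in V$, Markov's inequality now yields $|\xi^\top d|\le\|Q\xi\|\,\|d\|=o_p(n^{1/4})$. When $\Psi$ is empty, this is the whole proof.

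*Interference and variance terms.* In general, with probability tending to one, $d=c+\Psi\beta$ with $c\in V$ and $\|\beta\|=O_p(1)$. Adding and subtracting the summand $j=i$ writes an interference term as $\psi_i=G(z_i)-\rho_i$, where
$$
G(x)=\frac{n^{-1}\sum_je^{-(x-z_j)^2/h}s_j}{n^{-1}\sum_je^{-(x-z_j)^2/h}},\qquad |\rho_i|\le e^{1/h}\,\frac{|s_i|}{n}.
$$
On $[0,1]$ the denominator is at least $e^{-1/h}$. The numerator, the denominator, and their first three derivatives are bounded by a constant times $(1+1/h)^3(1+\|s\|/\sqrt n)$. Hence $\sup|G'''|=O_p(1)$.

Since $\|\rho\|=O_p(n^{-1/2})$ and $\|\xi\|=O_p(\sqrt n)$, we have $\|\rho\|+|\xi^\top\rho|=O_p(1)$. A variance term $\rho=q/\sqrt n$ obeys this last bound too, because $\mathsf E\|\rho\|^2=O(1)$ and, by (2),
$$
\mathsf E(\xi^\top\rho)^2=n^{-1}\sum_i\mathsf E(q_i^2\xi_i^2)=O(1).
$$
Deleting all these $\rho$'s from $d$ therefore changes $\|d\|$ and $\xi^\top d$ by $O_p(1)$. After dividing by an $O_p(1)$ factor, we may assume
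$$
d_i=c_i+\sum_{l=1}^LG_l\big(z_i^{(l)}\big),\qquad c\in V,\quad\|d\|\le1,\quad\sup|G_l'''|\le1,
$$
where $L$ is the number of interference terms.

We now apply (4) to piecewise quadratics, using coarser pieces for the noisier units. Relabel the units, $\mathcal F$-measurably, so that $\sigma_1\ge\dots\ge\sigma_m$. For each $k\ge0$ with $8^k\le m$, let
$$
B_k=\{i\le m:\ 8^k\le i<8^{k+1}\},
$$
and cut $[0,1]$ into $2^k$ equal intervals. In $\mathbb R^{B_k}$, let $Q_k$ project onto the span of the restriction of $V$ and the piecewise quadratics in each $z^{(l)}$. This projection is $\mathcal F$-measurable and has rank at most $\dim V+3L2^k$.

By Taylor's theorem, $d_{B_k}$ is entrywise within $L8^{-k}$ of a vector in the range of $Q_k$. Splitting $d_{B_k}$ along that range and its orthogonal complement gives
$$
|\xi_{B_k}^\top d_{B_k}|\le\|Q_k\xi_{B_k}\|+L8^{-k}|B_k|^{1/2}\|\xi_{B_k}\|=:Z_k ,
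$$
and $Z_k$ does not depend on $d$. On this block, $\sigma_i\le\sigma_{8^k}$ and $|B_k|\le7\cdot8^k$. Applying (4) within the block, to $Q_k$ and to the identity, gives
$$
\mathsf E(Z_k\mid\mathcal F)\le C\,2^{k/2}\sigma_{8^k}
$$
for a constant $C$.

Finally, put $T=(\sum_i\sigma_i^4)^{1/4}$, so that $\mathsf ET=O(n^{1/4})$. The ordering gives
$$
\sigma_{8^k}\le\min(\sigma_*,\,8^{-k/4}T)\le2^{-3k/5}\sigma_*^{1/5}T^{4/5}.
$$
By Hölder's inequality and (3),
$$
\mathsf E\sum_kZ_k\le C\,(\mathsf E\sigma_*)^{1/5}(\mathsf ET)^{4/5}\sum_{k\ge0}2^{-k/10}=o(n^{1/4}).
$$
Since $|\xi^\top d|\le\sum_kZ_k$, Markov's inequality completes the proof. ∎

### A.3 Proof of Proposition 1

Let $P$ project onto the span of either $U$ or $\hat U$, and let $w$ be $t$, $y$, or $t+y$. By Assumptions 1 and 3,
$$
w=u+r+\xi,\qquad Pu=u,\qquad\|r\|=o_p(n^{1/4}),\qquad\ell(r)=O_p(n^{1/4}),
$$
with $r=0$ in the case of $U$. The noise $\xi$ is $v$, $\theta v+e$, or $(1+\theta)v+e$, respectively, and is the same for both sets of controls.

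Lemma 1 extends to these $\xi$ by linearity. Apply it to $d=n^{-1/4}r$ and, using Assumption 4, to $d=P\xi/\|P\xi\|$ (with $d=0$ if $P\xi=0$). This gives
$$
\xi^\top r=o_p(\sqrt n),\qquad\|P\xi\|=o_p(n^{1/4}). \tag{5}
$$
Since $Mw=M(\xi+r)$, Pythagoras' theorem yields
$$
\|Mw\|^2=\|\xi\|^2+2\xi^\top r+\|r\|^2-\|P\xi+Pr\|^2=\|\xi\|^2+o_p(\sqrt n).
$$

By (1), both $\hat N-\tilde N$ and $\hat D-\tilde D$ are therefore $o_p(\sqrt n)$. Each denominator equals $\|v\|^2+o_p(\sqrt n)$, so it is positive with probability tending to one and has reciprocal $O_p(1/n)$. As $\tilde\theta=O_p(1)$,
$$
\hat\theta-\tilde\theta=\frac{(\hat N-\tilde N)-\tilde\theta(\hat D-\tilde D)}{\hat D}=o_p(n^{-1/2}).
$$
The normal limit follows from Assumption 1. ∎

### A.4 Proof of Corollary 1

For either regression, with slope $\theta^*$, put $v^*=Mt$ and $e^*=M(y-\theta^*t)$. The robust standard error is $\|v^*\circ e^*\|/\|v^*\|^2$, where $\circ$ is the entrywise product. Taking $r_t=r_y=0$ for the oracle, we have
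$$
v^*-v=Mr_t-Pv,\qquad e^*-e=M(r_y-\theta r_t)-Pe-(\theta^*-\theta)Mt .
$$
Both differences have norm $o_p(n^{1/4})$, by Assumption 3, (5), and Proposition 1.

Now $\|a\circ b\|\le\|a\|_4\|b\|_4$ and $\|a\|_4\le\|a\|$ for all vectors $a,b$, while $\|v\|_4+\|e\|_4=O_p(n^{1/4})$. Hence $\|v^*\circ e^*-v\circ e\|=o_p(\sqrt n)$ and $\|v\circ e\|=O_p(\sqrt n)$. Since $\|v^*\|^2=\|v\|^2+o_p(\sqrt n)$, both standard errors equal $\|v\circ e\|/\|v\|^2+o_p(n^{-1/2})$. ∎
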